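# Minimax-Optimal Transfer Reinforcement Learning with Latent Low-rank Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large action space makes reinforcement learning (RL) slow, and one remedy is to learn an action representation from related tasks. Sam, Chen and Yu studied this approach for $M$ source MDPs with Tucker rank $(S,S,d)$ and gave a target regret bound of $\tilde O(\sqrt{(dMH)^3ST})$. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{dMH^2ST}+d^2M^2H^6S)$, and we prove that the leading term is optimal in every parameter. We also reduce the leading term of the source sample complexity from order $H^4\alpha^2(1+A/S)T$ to order $H\alpha^2(A/S)T$, where $\alpha$ is the transfer-ability coefficient. A second lower bound shows that this is optimal in $H,\alpha,A,S$ and $T$. Finally, in the $(d,d,d)$ setting we improve the dependence on $\alpha$ from $\alpha^4$ to $\alpha^2$.

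## 1 Introduction

Consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Over $T$ steps, every learner suffers worst-case regret $\Omega(\sqrt{AH^2ST})$ [18]. This is prohibitive when the actions are, for example, the items of a large catalogue. Transfer RL replaces $A$ by the dimension of a representation learned beforehand from simulators of related *source* MDPs.

Sam, Chen and Yu [1] analyzed transfer when the transition tensors have low Tucker rank. In their main theorem each of $M$ sources has a $d$-dimensional action representation. The *target* has a $d'$-dimensional one in their joint span. Their lower bound shows that $\Omega(\alpha^2)$ source samples are necessary, but it does not involve $A$, $H$ or $T$. They left open the optimal dependence of the regret on $d$ and $H$, and whether their $\alpha^4$ dependence in the $(d,d,d)$ setting is necessary.

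**Our Contributions:** We determine the minimax target regret for large $T$, up to logarithmic factors. It is the tabular rate with $A$ replaced by $dM$, which is smaller than the bound of [1] by a factor $dM\sqrt H$. For fixed $d$ and $M$ we also determine the number of source samples needed to attain this rate. Lastly, we show that $\alpha^4$ is not necessary. Table 1 lists the results.

Our structural assumptions are weaker than those of [1]. However, we assume i.i.d. initial states, and our regret bound has an additive term that matters for small $T$. Section 6 makes the comparison precise.

| | Tucker rank | Source samples | Target regret |
|---|---|---|---|
| [1, Theorem 2] | $(S,S,d)$ | $d^4M^2H^4\alpha^2(1+A/S)T$ | $\sqrt{(dMH)^3ST}$ |
| [6, 7], given exact features | $(S,S,d)$ | – | $dMS\sqrt{H^2T}$ |
| **Theorem 2** | $(S,S,d)$ | $d^3d'M^2H\alpha^2(A/S)T$ | $\sqrt{dMH^2ST}$ |
| **Theorem 1** (lower bounds) | $(S,S,d)$ | $H\alpha^2(A/S)T$ | $\sqrt{dMH^2ST}$ |
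| [1] | $(d,d,d)$ | $d^{10}M^2H^4\alpha^4(S+A)T$ | $\sqrt{(dM)^6H^3T}$ |
| **Theorem 5** | $(d,d,d)$ | $dd'\alpha^2(S+A)T$ | $\sqrt{(dM)^6H^3T}$ |

*Table 1: Leading terms in $T$, omitting logarithms, incoherence and condition numbers.*

## 2 Related Work

**RL with Low Tucker Rank:** The $(S,S,d)$ model is due to [2]. Estimating a low-rank $Q$-function from anchor rows and columns goes back to [3]. Our source phase uses anchors too, but it runs value iteration only to an accuracy independent of $T$ and $\alpha$.

**Transfer RL:** Representation transfer in low-rank MDPs was analyzed in [4]. Recent work treats other relations between tasks, such as Bellman shifts [23] and state transformations [24]. We know of no improvement on [1] in its own model.

**Linear MDPs and Bandits:** Our target is a linear MDP [5] of dimension $dMS$. With exact features, the algorithms of [6, 7] give regret $\tilde O(dMS\sqrt{H^2T})$ plus a lower-order term, which is $(dMS)^5H^4$ in [7]. In finite-action linear bandits, the square root of the dimension is attained by keeping the design independent of the noise [8]. We obtain such independence in an MDP without losing a factor of $S$ or $H$.

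**Techniques:** We borrow the following ideas:

- Pessimistic value iteration with a reference function and $H$-fold data splitting [9, 10].
- Online experiment design with policy replay [11], and induction over doubling epochs [22].
- Variance-weighted regression [12] and extrapolation from optimal designs [13, 14].
- Delayed updates [15] and the $1+1/H$ recursion [16].
- Discarding uninformative samples under misspecification [17].

The main new component is an exploration routine that combines gap-weighted probes with a capped fee for suboptimal actions.

## 3 Preliminaries

All MDPs share the state space $\mathcal S$, action space $\mathcal A$ and horizon $H$. Rewards lie in $[0,1]$ and may be random. The target has mean rewards $r_h$ and kernels $P_h$. Source $m\in[M]$ has $r_{m,h}$ and $P_{m,h}$. We write $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$, and $V^\pi,V^*,Q^*$ for the usual value functions.

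The learner first queries generative models of the sources. It then plays $K$ episodes in the target, with $T=KH$. Initial states are i.i.d. from an unknown distribution, which may be a point mass. If $\pi^k$ is the possibly randomized policy of episode $k$, the regret is
$$\sum_{k\le K}\mathbb E_{s_1}\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big].$$

Put $D=dM$ and $L=\lceil C\log(2SAMT/\delta)\rceil$, where $\delta$ is the failure probability. Throughout, $C$ denotes a sufficiently large absolute constant. The symbol $\lesssim$ hides constants, and $\tilde O$ also hides powers of $L$.

### 3.1 Low Tucker Rank MDPs

Tucker rank at most $(S,S,d)$ means that the vectors $P(s'|s,\cdot)$ lie in one $d$-dimensional subspace of $\mathbb R^{\mathcal A}$. We state the model of [1] in these terms.

**Assumption 1.** There are subspaces $\mathcal G_{m,h}$ of dimension $d$ containing all $r_{m,h}(s,\cdot)$ and $P_{m,h}(s'|s,\cdot)$. There are subspaces $\mathcal G_h$ of dimension at most $d'\le D$ containing all $r_h(s,\cdot)$ and $P_h(s'|s,\cdot)$.

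**Assumption 2.** $\mathcal G_h\subseteq\sum_m\mathcal G_{m,h}$ for every $h$.

A rank-$d$ matrix in $\mathbb R^{S\times A}$ with singular value decomposition $F\Sigma G^\top$ is *$\mu$-incoherent* if the rows of $F$ and $G$ have squared norms at most $\mu d/S$ and $\mu d/A$, respectively.

**Assumption 3.** Each $Q^*_{m,h}$ has rank $d$, is $\mu$-incoherent, and has condition number at most $\kappa$. Also $\|Q^*_{m,h}\|_\infty\ge q_0$ for a constant $q_0\in(0,1]$.

The main theorem of [1] requires this regularity for the backups of all near-optimal value functions. It also requires incoherent target factors and a normalization of the coefficients. We need none of these additional conditions.

## 4 Transfer-ability

**Definition 1** ([1]). The *transfer-ability coefficient* $\alpha$ is the least number such that, for each $h$, there are orthonormal bases $G_h$ of $\mathcal G_h$ and $G_{m,h}$ of $\mathcal G_{m,h}$ with $G_h=\sum_mG_{m,h}B_{m,h}$ and all entries of every $B_{m,h}$ in $[-\alpha,\alpha]$.

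The learner knows $d$, $q_0$ and upper bounds on $d',\mu,\kappa,\alpha$.

### 4.1 Information Theoretic Lower Bounds

Both bounds below concern the regret itself. They therefore also apply to learners that keep refining the representation in the target.

**Theorem 1.** *Let $H\ge2$, and let $A\ge16$ and $S-1\ge2$ be powers of two. For every learner there are instances satisfying Assumptions 1–3, with $q_0=1/2$, as follows.*

*(i) Suppose $2\le d<S$ and $dM\le A$. Whatever the number of source samples, some instance with $\alpha\le1$, $\mu\le2$ and $\kappa=d$ has expected regret*
$$\gtrsim\min\{\sqrt{dMH^2ST},\,T\}.$$

*(ii) Suppose $d=d'=2$, $M$ is even and $\bar\alpha\ge C$. If the learner draws at most $N$ source samples, some instance with $\alpha\le\bar\alpha$ and $\mu,\kappa\le C$ has expected regret*
$$\gtrsim\min\Big\{\bar\alpha MHT\sqrt{HA/N},\ \sqrt{AH^2T},\ T\Big\}.$$

For (ii) we hide one slightly better action at each step. Its trace in each source is weaker by a factor of order $\bar\alpha M$. The proof is in Appendix B.

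## 5 Algorithm

Both phases use optimal designs. Let $\mathcal F$ be a space of functions on a finite action set, with dimension at most $k$, and let $\omega$ be a positive function on that set. A *design for $(\mathcal F,\omega)$* is a distribution $\rho$ on the actions, together with vectors $z_a\in\mathbb R^{\dim\mathcal F}$, such that
$$\mathcal F=\{a\mapsto\omega(a)z_a^\top\theta\},\qquad \sum_a\rho(a)z_az_a^\top=I,\qquad \|z_a\|^2\le2k .$$
One exists by the Kiefer–Wolfowitz theorem followed by whitening, and it can be computed in polynomial time [19].

### 5.1 Source Phase

For every function $V$, the rows of $r_{m,h}+P_{m,h}V$ lie exactly in $\mathcal G_{m,h}$. An error in $V$ can affect the conditioning, but it does not bias the subspace. A crude pilot estimate of $V^*$ is therefore enough.

**Algorithm 1 (Source Phase).** The input is an accuracy $\xi$. Set
$$\gamma=\frac1{\kappa\mu d},\quad \epsilon_0=\frac{\gamma q_0}{12},\quad p=\lceil4\mu dL\rceil,\quad n_0=\Big\lceil\frac{CH^4L}{\gamma^2\epsilon_0^2}\Big\rceil,\quad n_1=L+\frac{C\alpha^2dd'ML}{p\gamma^2\xi^2}.$$
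A *query* of $(s,a)$ at $(m,h)$ returns the sampled reward plus $\bar V_{m,h+1}(s')$, where $\bar V_{m,H+1}=0$.

1. Draw a list $\mathcal I$ of $p$ independent uniform states.
2. For each $m$ and $h=H,\dots,1$, compute a pilot estimate:
   - Average $n_0$ queries at each entry of $\mathcal I\times\mathcal A$. Take a design for the row space of this matrix, with $\omega\equiv1$.
   - For each state $s$, query $pn_0$ actions $a_t\sim\rho$, obtaining $y_t$.
   - Let $\bar Q_{m,h}(s,a)$ be the average of $z_a^\top z_{a_t}y_t$, clipped to $[0,H-h+1]$. Put $\bar V_{m,h}(s)=\max_a\bar Q_{m,h}(s,a)$.
3. For each $(m,h)$, form $\hat Q_{m,h}\in\mathbb R^{\mathcal I\times\mathcal A}$ by averaging
$$\big\lceil n_1(1+\|\bar V_{m,h+1}\|_\infty)/\max\{q_0,\|\bar Q_{m,h}\|_\infty\}\big\rceil$$
fresh queries per entry. Let $\hat F_{m,h}$ hold the top $d$ left singular vectors of the rows $\mathcal I$ of $\bar Q_{m,h}$.
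4. Output $\mathcal F_h$, the span of the columns of $\hat Q_{m,h}^\top\hat F_{m,h}$ over all $m$. Its dimension is at most $D$.

### 5.2 Target Phase

The target phase maintains a pessimistic $Q$-function. Each epoch explores adaptively, replays the resulting policies on fresh episodes, and updates $Q$ from the replays.

**Algorithm 2 (Target Phase).** Start from $Q\equiv0$. For $n=H,2H,4H,\dots$:

1. Put $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$. Define the *gap* $c_h(s,a)=V_h(s)-Q_h(s,a)$.
2. Run Algorithm 3 for $n$ episodes. Each episode has a policy and a rule saying which visits are *marked*. Some pairs $(s,h)$ become *ready*. Each ready pair has weights $\sigma(a)$, vectors $x_a$ and final widths $w(a)$.
3. Collect a dataset $\mathcal D_0$ of $n$ episodes and datasets $\mathcal D_1,\dots,\mathcal D_H$ of $n/H$ episodes each. Every episode independently draws $k\in[n]$ uniformly, and uses the policy and marking rule of exploration episode $k$.
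4. For $h=H,\dots,1$, each ready $(s,h)$ and each $a$, compute
$$V_h(s)+\mathrm{LCB}\big(\mathcal D_0;\ \hat r+V_{h+1}(s')-V_h(s)\big)+\mathrm{LCB}\big(\mathcal D_h;\ V'_{h+1}(s')-V_{h+1}(s')\big),$$
where $\hat r$ is the observed reward. Let $Q'_h(s,a)$ be this value clipped to $[Q_h(s,a),H]$. At other pairs $Q'=Q$. Put $V_h'(s)=\max_aQ'_h(s,a)$, with $V'_{H+1}=0$.
5. Replace $Q$ by $Q'$.

To define $\mathrm{LCB}(\mathcal D;y)$, let $t$ range over the marked visits to $(s,h)$ in $\mathcal D$, with actions $a_t$ and responses $y_t$. Put
$$\Lambda_{\mathcal D}=\sum_tx_{a_t}x_{a_t}^\top,\qquad \ell_t=\frac{\sigma(a)}{\sigma(a_t)}x_a^\top\Lambda_{\mathcal D}^{-1}x_{a_t},\qquad \frac1\epsilon=\frac{12w(a)}{\sqrt L}+256H^2w(a)^2,$$
$$\mathrm{LCB}(\mathcal D;y)=\sum_t(\ell_ty_t-\epsilon\ell_t^2y_t^2)-\frac L\epsilon-3H\xi\Big(1+\sum_t|\ell_t|\Big).$$
If $\Lambda_{\mathcal D}$ is singular, set $\mathrm{LCB}=-\infty$.

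Exploration collects bonuses while paying for gaps. The gaps along a trajectory can add up to $H^2$, although its regret is at most $H$. We therefore let the explorer pay $H$ once to waive all remaining gaps.

Formally, the explorer has states $\mathsf s=(s,i)$ and actions $\mathsf a=(a,j)$, with $i,j\in\{0,1\}$. It starts each episode with $i=1$, moves to $(s',ij)$, and pays the *fee*
$$\varphi_h(\mathsf s,\mathsf a)=i\,[\,j\,c_h(s,a)+(1-j)H\,]\in[0,H].$$
Every state has an action with zero fee. Let $\mathcal F_h^2$ be the space of functions of $(a,j)$ that belong to $\mathcal F_h$ for each $j$. Its dimension is at most $2D$.

**Algorithm 3 (Exploration).** Set $\eta=1/(100H)$, $\lambda=70\sqrt DH\xi/\eta$ and $W_0=512DHL/\eta^2$. All quantities are reset in each epoch and updated only between episodes.

*Warm-up at $(s,h)$, played with $j=1$.*

1. For the first $64DH^2L$ visits, draw $a_t$ from a design for $(\mathcal F_h,1)$. Let $\hat v(a)$ be the average of $z_a^\top z_{a_t}(V_{h+1}(s'_t)-V_h(s))^2$, clipped to $[0,H^2]$. Put $\sigma^2(a)=\hat v(a)+H+H^2c_h(s,a)$.
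2. Take a design for $(\mathcal F_h,\sigma)$ and put $x_a=z_a/\sqrt{2D}$. Let $\Lambda$ be the sum of $x_{a_t}x_{a_t}^\top$ over marked visits to $(s,h)$. Draw actions from this design, marking every visit, until $\Lambda\succeq10H^3L\,I$. The pair is then ready.

*Bonuses and values.* A visit to a ready pair with action $a$ is marked if $x_a^\top\Lambda^{-1}x_a\ge DH\xi^2$. At ready pairs put
$$w(a)=\sigma(a)\sqrt{x_a^\top\Lambda^{-1}x_a},\qquad b_h(s,a)=C\big(\sqrt L\,w(a)+LH^2w(a)^2+H\xi\big).$$
At other pairs $b_h=\infty$. Starting from $Z\equiv8H$, maintain
$$U_h(\mathsf s)=\min\Big\{8H,\ \max_{\mathsf a}\,(b_h-\varphi_h+Z_h)(\mathsf s,\mathsf a)\Big\},\qquad U_{H+1}=0 .$$

*Play at $(\mathsf s,h)$ once $(s,h)$ is ready.* Time is divided into *phases*. A new phase starts as soon as $U_h(\mathsf s)+\lambda$ falls below half its value at the start of the current phase. At the start of a phase, fix
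$$\omega(\mathsf a)=U_h(\mathsf s)+\lambda+\varphi_h(\mathsf s,\mathsf a),$$
a design for $(\mathcal F_h^2,\omega)$, and $\bar\omega=(\sum_{\mathsf a}\rho(\mathsf a)/\omega(\mathsf a))^{-1}$. Then alternate the following steps until the phase ends.

3. *Probe.* For $\bar m=\lceil W_0/\bar\omega\rceil$ visits, play $\mathsf a$ with probability $\bar\omega\rho(\mathsf a)/\omega(\mathsf a)$. Let $U^t$ be the function in force in episode $t$, and put
$$\hat y(\mathsf a)=\frac1{\bar m\bar\omega}\sum_tz_{\mathsf a}^\top z_{\mathsf a_t}U^t_{h+1}(\mathsf s'_t).$$
For every $\mathsf a$, replace $Z_h(\mathsf s,\mathsf a)$ by $\min\{Z_h(\mathsf s,\mathsf a),\ \omega(\mathsf a)(\hat y(\mathsf a)+\eta)_+\}$.
4. *Greedy run.* Play maximizers of $b_h-\varphi_h+Z_h$ until the weights $\omega$ of the actions played in this run sum to at least $W_0/\eta$.

## 6 Theoretical Results

**Theorem 2.** *Suppose Assumptions 1–3 hold, and run Algorithms 1 and 2 with $\xi=\sqrt{S/T}$. With probability at least $1-\delta$, the number of source samples is*
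$$\tilde O\Big(d^3d'\mu^2\kappa^2M^2H\alpha^2\,\frac{AT}S+d^5\mu^5\kappa^4MH^5(S+A)\Big),$$
*and the target regret is*
$$\tilde O\big(\sqrt{dMH^2ST}+d^2M^2H^6S\big).$$

Theorem 2 follows immediately from the next two results, proved in Appendices C and D. Call $(\mathcal F_h)$ *$\xi$-accurate* if $r_h(s,\cdot)$ and $P_hf(s,\cdot)$ are within $\xi$ of $\mathcal F_h$ in sup norm, for all $s,h$ and $f:\mathcal S\to[0,1]$.

**Theorem 3.** *Under Assumptions 1–3, the following holds with probability at least $1-\delta/2$. Algorithm 1 uses*
$$\tilde O\big(d^3d'\mu^2\kappa^2M^2H\alpha^2A/\xi^2+d^5\mu^5\kappa^4MH^5(S+A)\big)$$
*samples, and there are linear maps $\Gamma_h:\mathcal G_h\to\mathcal F_h$ with $\|\Gamma_hg-g\|_\infty\le\xi\|g\|_\infty$. In particular, $(\mathcal F_h)$ is $\xi$-accurate.*

**Theorem 4.** *Consider any MDP with at most $S$ states, and $\xi$-accurate subspaces of dimension at most $D$, where $\xi=\sqrt{S/T}$. With probability at least $1-\delta/2$, Algorithm 2 has regret*
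$$\lesssim\sqrt{DH^2ST\,L\log(2T)}+D^2H^6SL^3.$$

In the $(d,d,d)$ setting, Assumptions 1 and 2 also hold for the columns $r(\cdot,a)$ and $P(s'|\cdot,a)$, and $\alpha$ bounds the coefficients on both sides. Appendix E proves the following.

**Theorem 5.** *In the $(d,d,d)$ setting, under Assumption 3 and with deterministic target rewards,*
$$\tilde O\big(dd'\mu^2\kappa^2\alpha^2(S+A)T+d^5\mu^5\kappa^4MH^5(S+A)\big)$$
*source samples suffice for regret $\tilde O(\sqrt{(dM)^6H^3T})$ with probability at least $1-\delta$.*

**Comparison with [1]:** Theorem 2 of [1] uses $\tilde O(d^4\mu^5\kappa^4M^2H^4\alpha^2(1+A/S)T)$ source samples. Ignoring logarithms, the bounds compare as follows.

- If $d'\le d$, our leading source term is smaller by a factor of at least $\mu^3H^3(1+S/A)$.
- If $d'>d$, we can apply Theorem 4 with $Sd'/d$ in place of $S$. This gives the same saving, with leading regret $\sqrt{d'MH^2ST}$, which is still below that of [1].
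- Our second source term is below their source bound whenever their regret bound is below $T$, because $\alpha\ge1/(dM)$.
- Our second regret term is below their regret bound for $T\ge DH^9S$. For smaller $T$ we claim no improvement on their stated regret.
- Their algorithm accepts arbitrary initial states, whereas our replay step needs i.i.d. ones.

These comparisons take the bound of [1] as stated. Its proof bounds the log-covering number of the value estimates by a quantity independent of $S$. That class has a separate weight vector for each state, so it contains a cube in $\mathbb R^S$, and its log-covering number grows linearly in $S$. Our proof uses no covering argument.

### 6.1 Discussion of Optimality

For $T\ge D^3H^{10}S$, the regret in Theorem 2 matches Theorem 1(i) up to logarithms.

For the source cost, take $d=d'=2$ and fix an even $M$. Suppose $A/S$ and $T/(H^2S)$ exceed a suitable power of $L$. By Theorem 1(ii), regret $\tilde O(\sqrt{H^2ST})$ then requires $N=\tilde\Omega(H\alpha^2AT/S)$. This matches the leading source term of Theorem 2 in $H,\alpha,A,S$ and $T$.

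## 7 Conclusion

With a transferred action representation, the target MDP is asymptotically as hard as a tabular MDP with $dM$ actions. For fixed $d$ and $M$, learning that representation costs on the order of $H\alpha^2AT/S$ source samples. We have not determined the dependence of this cost on $d,d'$ and $M$. It also remains open to reduce the additive regret term and to allow adversarial initial states.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Take a design for $(\mathcal F,\omega)$ with $\dim\mathcal F\le k$, and put $\Pi y(a)=\sum_{a'}\rho(a')z_a^\top z_{a'}y(a')$. Suppose $\omega y$ is within $\zeta\min\omega$ of $\mathcal F$ in sup norm. Then $\|y-\Pi y\|_\infty\le3\sqrt k\,\zeta$. If also $y\ge0$, then $\|y\|_\infty\le2k\,\mathbb E_\rho y+6\sqrt k\,\zeta$.*

*Proof.* We have $\mathbb E_{a'\sim\rho}(z_a^\top z_{a'})^2=\|z_a\|^2\le2k$. Hence $\|\Pi g\|_\infty\le(2k\,\mathbb E_\rho g^2)^{1/2}$ for every $g$. Now $y$ is within $\zeta$ of a linear function of $z_a$, and $\Pi$ fixes such functions. So $\|y-\Pi y\|_\infty\le(1+\sqrt{2k})\zeta$, as in [13].

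If $y\ge0$, then $\|\Pi y\|_\infty\le(2k\|y\|_\infty\mathbb E_\rho y)^{1/2}\le\frac12\|y\|_\infty+k\,\mathbb E_\rho y$. This gives the second claim. ∎

**Lemma 2.** *Consider an adapted sequence of bounded length, and let $\mathbb E_t$ denote expectation given the past. Fix $\epsilon>0$. Each statement below fails with probability at most $3ke^{-L}$, where $k=1$ for scalars.*

*(a) If $|Y_t|\le1/\epsilon$, then $|\sum(Y_t-\mathbb E_tY_t)|\le\epsilon\sum\mathbb E_tY_t^2+L/\epsilon$. In particular, if $|Y_t|\le R$ and $\sum\mathbb E_tY_t^2\le\nu$, the deviation is at most $2\sqrt{\nu L}+RL$.*

*(b) If $|Y_t|\le1/(2\epsilon)$, then*
$$0\le\sum\mathbb E_tY_t-\Big[\sum(Y_t-\epsilon Y_t^2)-L/\epsilon\Big]\le4\epsilon\sum\mathbb E_tY_t^2+2L/\epsilon.$$

*(c) If $0\preceq X_t\preceq I$ are $k\times k$ matrices, then $\sum X_t\preceq2\sum\mathbb E_tX_t+LI$ and $\sum\mathbb E_tX_t\preceq2\sum X_t+2LI$.*

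*Proof.* Each bound is Markov's inequality for a supermartingale. For (a), use $e^x\le1+x+x^2$ on $[-1,1]$. For the left inequality in (b), use $e^{x-x^2}\le1+x$ on $[-\frac12,\frac12]$. For the right inequality, apply (a) to $Y_t-\epsilon Y_t^2$, whose modulus is at most $\frac32|Y_t|$.

For (c), the process $\operatorname{tr}\exp\big(\sum(\pm X_t-\log\mathbb E_te^{\pm X_t})\big)$ is a supermartingale starting at $k$ [20]. Moreover $\log\mathbb E_te^{X_t}\preceq(e-1)\mathbb E_tX_t$ and $\log\mathbb E_te^{-X_t}\preceq-(1-1/e)\mathbb E_tX_t$. ∎

We apply Lemma 2 a number of times that is polynomial in $S,A,M,T$, always conditionally on information that fixes its parameters. By the choice of $L$, all applications hold together with the required probability. The upper-bound proofs work on this event.

## Appendix B: Proof of Theorem 1

**The target MDPs.** There are $S-1$ *live* states with reward 1, and an absorbing state $\dagger$ with reward 0. The initial state is uniform on the live states. At a live state $s$ and step $h$, action $a$ leads to $\dagger$ with probability
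$$\frac1{2H}+\frac12\mathbf 1\{a\in\mathcal A_0\}-\zeta\,\mathbf 1\{a\in\mathcal O_{s,h}\},$$
and otherwise stays at $s$. Here $\zeta\le1/(4H)$ and $\mathcal O_{s,h}\cap\mathcal A_0=\emptyset$.

The learner observes nothing new within an episode until absorption. We may therefore assume that it picks, before each episode, a table of actions indexed by live states and steps.

Let $H_0=\lfloor H/2\rfloor$. Call an entry $(s,h)$ with $h\le H_0$ a *mistake* if its action is outside $\mathcal O_{s,h}$. The optimal policy survives with probability at least $1/2$. If row $s$ has $l$ mistakes, then at each of the last $H-H_0$ steps its survival probability is at most $(1-\zeta)^l\le1-\zeta l/2$ times the optimal one. Hence
$$\text{the regret from }s\text{ is at least }H\zeta l/8. \tag{1}$$

We use the averaging argument of [21]. Let $X_1,\dots,X_J\ge0$ satisfy $\sum X_j\le K$. For laws $\mathbb P_0,\dots,\mathbb P_J$, the Pinsker and Jensen inequalities give
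$$\frac1J\sum_j\mathbb E_jX_j\le\frac KJ+K\Big(\frac1{2J}\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\Big)^{1/2}. \tag{2}$$
The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. In particular, $\mathrm{kl}(\frac1{2H},\frac1{2H}-\zeta)\le6H\zeta^2$.

**The source MDPs.** Every transition leads to $\dagger$, which has reward 0. Rewards at live states are Bernoulli. Thus $Q^*_{m,h}=r_{m,h}$. Number the actions and live states from 0, and let $\chi_j(x)=(-1)^{\langle j,x\rangle}$, with the inner product taken over binary digits.

**Part (i).** At live states put
$$r_{m,h}(s,a)=\frac12+\frac1{2d}\sum_{j=1}^{d-1}\chi_j(s)\,\chi_{(m-1)(d-1)+j}(a).$$
These matrices have rank $d$, $\mu\le2$ and $\kappa=d$.

Let $J$ be the largest power of two not exceeding $1+(d-1)M$, so $J\ge\max\{2,dM/4\}$. Take $\mathcal A_0=\emptyset$, and let the $\mathcal O_{s,h}$ be independent uniform residue classes modulo $J$. We may take $\mathcal G_h=\operatorname{span}(\chi_0,\dots,\chi_{J-1})$. Each of these characters is a basis vector of some source, so $\alpha\le1$.

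Fix $(s,h)$ and condition on the other classes. Let $X_j$ count the tables whose entry $(s,h)$ lies in class $j$, and let $\mathbb P_0$ correspond to $\mathcal O_{s,h}=\emptyset$. The sources do not depend on the classes. So the chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le6\zeta^2T/(S-1)$.

Take $\zeta=\frac18\min\{\sqrt{J(S-1)/T},1/H\}$. The right side of (2) is then at most $3K/4$. Each entry with $h\le H_0$ is therefore a mistake at least $K/4$ times in expectation. By (1), the expected regret is $\gtrsim\zeta HT$.

**Part (ii).** Let $\mathcal A_0=\{\chi_2=1\}$. Let $\mathcal O_{s,h}=\{\theta_h\}$, where the $\theta_h$ are independent and uniform on the other $J=A/2$ actions. Put $g_h=\mathbf 1_{\mathcal A_0}-2\zeta\mathbf 1_{\{\theta_h\}}$, so that $\mathcal G_h=\operatorname{span}(\mathbf 1,g_h)$. For $\beta\ge2$ define
$$v_{m,h}=\chi_1+\mathbf 1\{m\text{ even}\}\,g_h/\beta,\qquad r_{m,h}(s,a)=\tfrac12+\tfrac14\chi_1(s)v_{m,h}(a)\in[\tfrac18,\tfrac78].$$
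The matrix $[\mathbf 1,v_{m,h}]/\sqrt A$ has entries $O(A^{-1/2})$ and singular values in $[\frac12,\frac32]$. Hence $\mu,\kappa\le C$.

A unit vector of $\mathcal G_h$ has the form $x\mathbf 1+yg_h$ with $|x|,|y|\lesssim A^{-1/2}$. It equals
$$\sum_m\big(x\mathbf 1+2\beta y(-1)^mv_{m,h}\big)/M.$$
Each summand lies in $\mathcal G_{m,h}$ and has norm $O(\beta/M)$. So $\alpha\le\bar\alpha$ when $\beta$ is a small constant multiple of $\bar\alpha M$.

Let $\Omega_h$ be the event that at most $2N/H_0$ source samples are drawn at step $h$. At least $H_0/2$ of the events $\Omega_1,\dots,\Omega_{H_0}$ occur.

Fix $h\le H_0$ and condition on the other $\theta_{h'}$. Let $X_j$ be $\mathbf 1_{\Omega_h}$ times the number of tables that choose action $j$ at $(s,h)$, averaged over live $s$. Halting the learner just before it violates $\Omega_h$ does not change $X_j$. Let $\mathbb P_0$ be the law with $\zeta$ replaced by 0 at step $h$. One source sample of action $j$ at step $h$ contributes at most $3\zeta^2/\beta^2$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_j)$. For the halted learner, therefore,
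$$\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le6T\zeta^2+\frac{18N\zeta^2}{H\beta^2}.$$

Take $\zeta=\frac1{40}\min\{\beta\sqrt{HA/N},\sqrt{A/T},1/H\}$. The right side of (2) is then at most $K/4$. The expected number of mistakes, averaged over $s$, is at least $KH_0/2-KH_0/4$. By (1), the expected regret is $\gtrsim\zeta HT$. ∎

## Appendix C: Proof of Theorem 3

Fix $(m,h)$ and omit these indices where possible. Write $q=\|Q^*\|_\infty$ and $Q=r+P\bar V_{h+1}$. A subscript $\mathcal I$ selects the anchor rows, and $\sigma_d$ is the $d$-th singular value.

**Anchors.** Write the singular value decomposition as $Q^*=F\Sigma G^\top$. Incoherence gives $q\le\kappa\sigma_d(Q^*)\mu d/\sqrt{SA}$. Applying Lemma 2(c) to $\frac S{\mu d}F(s)F(s)^\top$ for $s\in\mathcal I$ gives $F_{\mathcal I}^\top F_{\mathcal I}\succeq\frac p{4S}I$. Hence
$$\sigma_d(Q^*_{\mathcal I})\ge\tfrac12\gamma q\sqrt{pA}. \tag{3}$$

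**Pilot.** We show by backward induction that $\|\bar Q_h-Q_h^*\|_\infty\le\epsilon_0(H-h+1)/H$.

The induction hypothesis gives $\|Q-Q^*\|_\infty\le\epsilon_0(H-h)/H$. So $\|Q\|_\infty\le2q$, and (3) gives $\sigma_d(Q_{\mathcal I})\ge\frac14\gamma q\sqrt{pA}$. All rows of $Q$ lie in the $d$-dimensional space $\mathcal G_{m,h}$. Each row therefore equals $Q_{\mathcal I}^\top\psi$ for some $\psi$ with $\|\psi\|\le8/(\gamma\sqrt p)$.

By Lemma 2(a), the same combination of the empirical anchor rows differs from this row by $O(\|\psi\|H\sqrt{L/n_0})$ in sup norm. Lemma 1 with $k=p$ bounds the bias of the pilot estimate by $O(H\sqrt{L/n_0}/\gamma)$. By Lemma 2(a), its sampling error is $O(H\sqrt{L/n_0})$. The sum is at most $\epsilon_0/H$, and clipping does not increase the error. This closes the induction.

The pilot uses $MHpn_0(S+A)$ samples, which is the second term of the theorem.

**Accuracy.** By (3) and Weyl's inequality,
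$$\sigma_d(Q_{\mathcal I}^\top\hat F)\ge\sigma_d(Q^*_{\mathcal I})-3\epsilon_0\sqrt{pA}\ge\tfrac14\gamma q\sqrt{pA}.$$
So the columns of $Q_{\mathcal I}^\top\hat F$ form a basis of $\mathcal G_{m,h}$.

Let $g$ be a column of the basis $G_h$ in Definition 1. Then $g=\sum_mg_m$ with $g_m\in\mathcal G_{m,h}$ and $\|g_m\|\le\alpha\sqrt d$. Hence $g_m=Q_{m,\mathcal I}^\top\psi_m$ for some $\psi_m$ in the column space of $\hat F_m$, with
$$q_m\|\psi_m\|\le\tau:=\frac{4\alpha\sqrt d}{\gamma\sqrt{pA}}.$$
Define $\Gamma_hg=\sum_m\hat Q_m^\top\psi_m\in\mathcal F_h$, and extend linearly.

Condition on Steps 1 and 2. Then $\Gamma_hg(a)$ is a sum of independent terms, and its mean is $g(a)$. A query lies in $[0,Y]$, where $Y=1+\|\bar V_{h+1}\|_\infty$. Its mean is at most $2q$, so its second moment is at most $2qY$. Each entry averages at least $n_1Y/(2q)$ queries.

The terms are thus bounded by $2\tau/n_1$, and their second moments sum to at most $4M\tau^2/n_1$. Since $n_1\ge L$, Lemma 2(a) gives $\|\Gamma_hg-g\|_\infty\lesssim\tau\sqrt{ML/n_1}$. By the choice of $n_1$, the error is at most $\xi/\sqrt{d'A}$. A general $g\in\mathcal G_h$ has coordinates of $\ell_1$-norm at most $\sqrt{d'A}\,\|g\|_\infty$ in the basis $G_h$. This proves the accuracy claim.

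**Sample count.** Fix $m$, restore the index $h$, and put $q_{H+1}=0$. The pilot bound gives $Y_h\le2+q_{h+1}$, and the Bellman equation gives $q_h\le1+q_{h+1}$. Therefore
$$\sum_h\frac{Y_h}{q_h}\le H+\sum_h\frac{2+q_{h+1}-q_h}{q_h}\le H+\frac{2H}{q_0},$$
because the numerators are nonnegative and telescope. Step 3 thus uses $O(MHApn_1)$ samples, which is within the stated bound. ∎

## Appendix D: Proof of Theorem 4

We may assume $T\ge D^2H^6SL^3$, since the regret is at most $T$. Then $\xi^{-2}\ge D^2H^6L^3$ and $\lambda\le H$, and every epoch that starts has $nH\le T$. We analyze the last epoch as if it were completed.

Call $Q$ *valid* if $0\le Q_h\le r_h+P_hV_{h+1}$ for all $h$. Validity implies $V\le V^*$. Fix an epoch that starts with a valid $Q$, and put
$$e_h=r_h+P_hV_{h+1}-Q_h\ge0,\qquad u_h=V_h^*-V_h\in[0,H],$$
$$v_h(s,a)=\mathbb E\big[(V_{h+1}(s')-V_h(s))^2\mid s,a\big].$$

A superscript $k$ refers to the start of exploration episode $k$. By construction, $b^k,Z^k,U^k$ are nonnegative and nonincreasing in $k$. For every function $f$ from explorer states to $[0,8H]$, the function $P_hf(\mathsf s,\cdot)$ is within $8H\xi$ of $\mathcal F_h^2$.

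### D.1 Exploration

**Lemma 3.**

*(a) At each ready pair, $\max\{v_h,H\}+H^2c_h\le\sigma^2\le v_h+2H+H^2c_h$ and $\sigma^2\le3H^3$.*

*(b) Each pair has $O(DH^3L)$ warm-up visits and $O(L/(H\xi^2))$ marked visits.*

*(c) The sum of $x_a^\top\Lambda^{-1}x_a$ over all visits to ready pairs is $O(DSH\log(2T))$.*

*Proof.* By Lemma 1, the bias of $\hat v$ before clipping is at most $3\sqrt DH^2\xi\le H/2$. By Lemma 2(a), its sampling error is at most $H/2$. This gives (a).

In Step 2 we have $\mathbb E\,x_ax_a^\top=I/(2D)$. So Lemma 2(c) shows that this step ends within $44DH^3L$ visits.

Each later marked visit multiplies $\det\Lambda$ by $1+x_a^\top\Lambda^{-1}x_a\le2$, and the product of these factors is at most $(1+T)^D$. Hence $x_a^\top\Lambda^{-1}x_a$ sums to at most $2D\log(1+T)$ over these visits. Each term is at least $DH\xi^2$, which gives (b). The unmarked visits contribute at most $nH\cdot DH\xi^2\le DSH$ in total, which gives (c). ∎

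Within a phase at $(\mathsf s,h)$, write $y^k=P_hU^k_{h+1}(\mathsf s,\cdot)/\omega$. This function is nonincreasing in $k$.

**Lemma 4.** *At all times $Z_h\ge P_hU_{h+1}$. Within a phase $0\le y^k\le1$. After a completed probe whose first episode is $t$, we have $Z_h(\mathsf s,\cdot)\le\omega\,(y^t+2\eta)$.*

*Proof.* We use induction over episodes. The inequality $Z_h\ge P_hU_{h+1}$ holds initially. It implies $P_hU_{h+1}\le U_h+\varphi_h$: this is trivial if $U_h=8H$, and otherwise $U_h\ge Z_h-\varphi_h$. Applying this at the start of the phase gives $y^k\le1$.

Consider a probe, fix $\mathsf a$, and let $Y_k=z_{\mathsf a}^\top z_{\mathsf a_k}U_{h+1}^k(\mathsf s'_k)$. Then
$$\mathbb E_kY_k=\bar\omega\,\Pi y^k(\mathsf a),\qquad |Y_k|\le32DH,$$
$$\mathbb E_kY_k^2\le8H\bar\omega\sum_{\mathsf a'}\rho(\mathsf a')(z_{\mathsf a}^\top z_{\mathsf a'})^2y^k(\mathsf a')\le32DH\bar\omega .$$

Apply Lemma 2(a) with $\epsilon=\eta/(128DH)$, using $\bar m\bar\omega\ge W_0$. It shows that $\hat y$ is within $\eta/2$ of the average of $\Pi y^k$ over the probe. Lemma 1, with dimension $2D$ and $\zeta=8H\xi/\lambda$, gives $\|\Pi y^k-y^k\|_\infty\le\eta/2$.

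Thus $\hat y$ is within $\eta$ of the average of $y^k$. Since $y^k$ is nonincreasing, the update preserves $Z_h\ge P_hU_{h+1}$ and gives the stated upper bound. ∎

Let $\varphi(\pi)$ be the expected total fee of a policy, and put
$$R_n=\sqrt{DSH^3nL\log(2T)}+D^2H^6SL^2 .$$

**Lemma 5.** $\ n\,\mathbb E_{s_1}U_1^{n+1}(s_1,1)+\sum_{k\le n}\varphi(\pi^k)\lesssim R_n$.

*Proof.* Define the *loss* of a visit as $U_h^k(\mathsf s)+\varphi_h(\mathsf s,\mathsf a)-P_hU^k_{h+1}(\mathsf s,\mathsf a)$. A warm-up visit has loss at most $9H$.

*Step 1: one phase.* Let $W$ be the total weight of the greedy visits in the phase. Note that $\omega\le10H$.

A probe visit has loss at most $\omega(\mathsf a)$, whose mean is $\bar\omega$. By Lemma 2(c), each probe, complete or not, has total loss at most $2\bar m\bar\omega+10HL\le3W_0$. There are at most $1+\eta W/W_0$ probes. Together they lose at most $3W_0+3\eta W$.

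For the $l$-th greedy run, let $t_l$ be the first episode of the preceding probe and $t'_l$ the last episode of the run. Put $\Delta_l=y^{t_l}-y^{t_l'}\ge0$. By Lemma 4, a visit in this run has loss at most
$$b^k_h+Z_h^k-P_hU^k_{h+1}\le b_h^k+\omega\,(2\eta+\|\Delta_l\|_\infty).$$

Since $U^{t_l}-U^{t'_l}$ takes values in $[0,8H]$, Lemma 1 gives $\|\Delta_l\|_\infty\le4D\,\mathbb E_\rho\Delta_l+\eta$. The intervals $[t_l,t_l']$ are disjoint and $y^k\in[0,1]$ is monotone, so $\sum_l\mathbb E_\rho\Delta_l\le1$. Each run has weight at most $2W_0/\eta$. Apart from bonuses, the runs therefore lose at most $3\eta W+8DW_0/\eta$.

In total, the phase loses at most its bonuses plus $6\eta W+O(D^2H^4L)$.

*Step 2: recursion over $h$.* Let $X_h$ and $\Phi_h$ be the sums of $U_h^k$ and $\varphi_h$ over the $n$ visits at step $h$. Let $\mathcal B_h$ be the sum of the bonuses of the greedy visits at step $h$.

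Throughout a phase, $\omega\le2(U_h^k+\lambda+\varphi_h)$. Each $(\mathsf s,h)$ has $O(L)$ phases, because $\lambda\ge H/\sqrt T$. Lemma 2(a) with $\epsilon=1/(8H(H+1))$ gives
$$\sum_kP_hU^k_{h+1}(\mathsf s_h^k,\mathsf a_h^k)\le(1+1/H)X_{h+1}+O(H^2L).$$
Summing the losses at step $h$, we obtain
$$(1-12\eta)(X_h+\Phi_h)\le(1+1/H)X_{h+1}+\mathcal B_h+12\eta n\lambda+O(D^2H^4SL^2).$$
The $H$-th power of $(1+1/H)/(1-12\eta)$ is bounded by a constant. Writing $\Phi=\sum\Phi_h$ and $\mathcal B=\sum\mathcal B_h$, iteration gives
$$X_1+\Phi\lesssim\mathcal B+n\lambda+D^2H^5SL^2. \tag{4}$$

*Step 3: the bonuses.* Along every trajectory, $\sum_hc_h\le H\sum_h\varphi_h$. Validity gives $V_h-P_hV_{h+1}\le1+c_h$, so
$$v_h=P_hV_{h+1}^2-V_h^2+2V_h(V_h-P_hV_{h+1})\le P_hV_{h+1}^2-V_h^2+2H(1+c_h).$$
Telescoping gives $\mathbb E_\pi\sum_hv_h\le2H^2(1+\varphi(\pi))$.

Lemma 2(c) gives $\sum_k\varphi(\pi^k)\le2\Phi+2H^2L$. Apply the same lemma to the per-episode sums of $v_h$, which lie in $[0,H^3]$. With Lemma 3(a), this shows that $\sigma^2$ sums to $O(nH^2+H^3\Phi+H^4L)$ over the visits to ready pairs.

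By Cauchy–Schwarz, Lemma 3(c) and $\sigma^2\le3H^3$,
$$\mathcal B\lesssim\sqrt{DSHL\log(2T)\,(nH^2+H^3\Phi+H^4L)}+DH^6SL^2+nH^2\xi .$$
Since $nH\le T$, both $n\lambda$ and $nH^2\xi$ are $O(\sqrt{DSH^3n})$. Substitute into (4) and absorb $\Phi$ by the AM–GM inequality. This gives $X_1+\Phi\lesssim R_n$. Lemma 2(c) and the monotonicity of $U^k$ finish the proof. ∎

### D.2 The Pessimistic Update

From now on $\Lambda,w,b,U$ denote the values at the end of exploration. Primed quantities are defined from $Q'$.

**Lemma 6.** *$Q'$ is valid. At every ready pair, $8e'_h(s,a)\le b_h(s,a)+u_h(s)/H$ for all $a$.*

*Proof.* Fix a ready pair $(s,h)$ and an action $a$, and write $w=w(a)$ and $u=u_h(s)$. Let $\mathcal D$ be $\mathcal D_0$ or $\mathcal D_h$. Put $\vartheta=1$ in the first case and $\vartheta=H$ in the second.

*Step 1: the replayed design.* Let $\bar\Lambda$ be the sum, over exploration episodes, of the conditional expected increments of $\Lambda$. Given the exploration, the replay episodes are independent and $\mathbb E\Lambda_{\mathcal D}=\bar\Lambda/\vartheta$. Two applications of Lemma 2(c) give
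$$\Lambda\preceq2\bar\Lambda+LI\preceq4\vartheta\Lambda_{\mathcal D}+5\vartheta LI .$$
Since $\Lambda\succeq10H^3LI$, it follows that $\Lambda\preceq8\vartheta\Lambda_{\mathcal D}$.

The reverse inequalities of Lemma 2(c), applied to the numbers of marks, combine with Lemma 3(b). They show that $\mathcal D$ has $O(L/(\vartheta H\xi^2))$ marked visits to $(s,h)$. Using $\sigma^2\ge H$, $\|x_{a_t}\|\le1$ and Cauchy–Schwarz, we get
$$\sum_t\ell_t^2\sigma^2(a_t)\le8\vartheta w^2,\qquad|\ell_t|\le\frac{3w}{H\sqrt L},\qquad H\xi\sum_t|\ell_t|\lesssim\sqrt L\,w. \tag{5}$$

*Step 2: the responses.* We argue backward in $h$, so that $f=V'_{h+1}-V_{h+1}$ satisfies $0\le f\le u_{h+1}$. Both responses have modulus at most $2H$.

The first response has second moment at most $2+2v_h\le4\sigma^2$. For the second, validity of $Q$ gives, at every action,
$$P_hf\le Q_h^*-r_h-P_hV_{h+1}\le V_h^*(s)-Q_h=u+c_h .$$
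Hence $P_hf^2\le H(u+c_h)\le(u+1/H)\sigma^2$. By (5), $\sum_t\ell_t^2\,\mathbb Ey_t^2$ is at most $32w^2$ for $\mathcal D_0$ and at most $8w^2(1+Hu)$ for $\mathcal D_h$.

*Step 3: bias.* For both responses, the mean $g(\cdot)$ is within $3H\xi$ of $\mathcal F_h$. Here we use that $\mathbf 1=P_h\mathbf 1$ is within $\xi$ of $\mathcal F_h$. The weights $\ell_t$ reproduce every function in $\mathcal F_h$ exactly. Therefore
$$\Big|\sum_t\ell_tg(a_t)-g(a)\Big|\le3H\xi\Big(1+\sum_t|\ell_t|\Big).$$

*Step 4: concentration.* The function $f$ is computed without using $\mathcal D_h$. Condition on the exploration and the other datasets. Condition also on the drawn indices and the trajectories in $\mathcal D$ up to the action at step $h$. The $\ell_t$ are then fixed and the $y_t$ are independent.

By (5), $|\ell_ty_t|\le6w/\sqrt L\le1/(2\epsilon)$, so Lemma 2(b) applies. It shows that the value computed in Step 4 of Algorithm 2 is at most $(r_h+P_hV'_{h+1})(s,a)$. The shortfall is at most
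$$4\epsilon\,(40w^2+8Hw^2u)+\frac{4L}\epsilon+O(H\xi+\sqrt Lw)\le\frac u{8H}+O\big(\sqrt Lw+LH^2w^2+H\xi\big).$$
The last term is at most $b_h(s,a)/8$ when the constant in the bonus is large enough.

Finally, $Q_h\le r_h+P_hV'_{h+1}\le H$ at every pair, ready or not. So clipping preserves both conclusions, and $Q'$ is valid. ∎

### D.3 Contraction and Regret

Fix a deterministic optimal policy $\pi^*$. Define $\mathcal E_{H+1}=0$ and
$$\mathcal E_h(s)=\min\big\{H,\ (e_h+P_h\mathcal E_{h+1})(s,\pi_h^*(s))\big\},\qquad\bar{\mathcal E}=\mathbb E_{s_1}\mathcal E_1(s_1).$$
At the action $\pi_h^*(s)$ we have
$$u_h=e_h-c_h+P_hu_{h+1}\qquad\text{and}\qquad P_h\mathcal E_{h+1}\le\mathcal E_h. \tag{6}$$
The first identity gives $u\le\mathcal E$ by induction.

**Lemma 7.** $\ 8\bar{\mathcal E}'\le\mathbb E_{s_1}U_1(s_1,1)+3\bar{\mathcal E}$.

*Proof.* We prove by backward induction that
$$8\mathcal E_h'(s)\le U_h(s,i)+\tfrac{H-h+1}H\,\mathcal E_h(s)+i\,\big(2\mathcal E_h(s)-u_h(s)\big).$$
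The lemma follows by taking $h=i=1$.

The inequality is trivial if $U_h(s,i)=8H$. Otherwise $(s,h)$ is ready, and Lemma 4 gives $U_h\ge b_h-\varphi_h+P_hU_{h+1}$ at every action. Take the action $(\pi_h^*(s),j)$. Lemma 6, the induction hypothesis, (6) and $u\le\mathcal E$ give
$$8\mathcal E'_h(s)\le U_h(s,i)+\tfrac{H-h+1}H\,\mathcal E_h(s)+\big[\varphi_h+ij\,P_h(2\mathcal E_{h+1}-u_{h+1})\big].$$
We bound the bracket in three cases.

- If $i=0$, it is zero.
- If $i=1$ and $\mathcal E_h(s)=H$, take $j=0$. The bracket is $H\le2\mathcal E_h-u_h$.
- If $i=1$ and $\mathcal E_h(s)<H$, take $j=1$. By (6), the bracket is $c_h+2(\mathcal E_h-e_h)-(u_h-e_h+c_h)\le2\mathcal E_h-u_h$. ∎

*Proof of Theorem 4.* The initial function $Q\equiv0$ is valid. By Lemma 6, every epoch starts with a valid $Q$. Lemmas 5 and 7 give
$$2n\bar{\mathcal E}'\le\tfrac34n\bar{\mathcal E}+O(R_n).$$
In the first epoch $n\bar{\mathcal E}\le H^2$, and $R_n$ is increasing in $n$. Hence $n\bar{\mathcal E}\lesssim R_n$ in every epoch.

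Consider an exploration policy $\pi$. Let $\tau$ be the first step at which it plays $j=0$, with $\tau=H+1$ if there is none. Sum the inequality $r_h\ge V_h-c_h-P_hV_{h+1}$ over $h<\tau$ and take expectations:
$$\mathbb E\,V_1^\pi\ge\mathbb E\,V_1-\mathbb E_\pi\Big[\sum_{h<\tau}c_h+V_\tau(s_\tau)\Big]\ge\mathbb E\,V_1-\varphi(\pi).$$
Since $u\le\mathcal E$, the regret of $\pi$ is at most $\bar{\mathcal E}+\varphi(\pi)$.

Each of the $2n$ replay episodes uses the uniform mixture of the exploration policies. So the epoch has regret at most
$$3\Big(n\bar{\mathcal E}+\sum_k\varphi(\pi^k)\Big)\lesssim R_n.$$
Summing over the $O(L)$ doubling epochs, each with $n\le K$, proves the theorem. ∎

## Appendix E: $(d,d,d)$ Tucker Rank Setting

We use [5, Theorem 3.2], with step-dependent features as in [1]. Suppose $k$-dimensional features of norm at most 1 approximate the rewards within $\zeta\le1$ and the kernels within $\zeta$ in total variation. Suppose also that the coefficient vectors of the reward, and of $P_hf$ for every $|f|\le1$, have norm at most $\sqrt k$. Then LSVI-UCB has regret $\tilde O(\sqrt{k^3H^3T}+\zeta kHT)$ with probability at least $1-\delta/2$.

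*Proof of Theorem 5.* Put $\xi=D\sqrt{H/T}$. We may assume $6\xi\le1$, since otherwise the regret bound is trivial.

Run Algorithm 1. Then repeat Steps 1, 3 and 4 with states and actions exchanged, reusing the pilot. The anchor, accuracy and counting arguments of Appendix C apply unchanged to the transposed matrices. This gives the stated number of samples. It also gives subspaces $\mathcal F'_h\subseteq\mathbb R^{\mathcal S}$ of dimension at most $D$, and maps $\Gamma'_h$ with the same guarantee as $\Gamma_h$.

Let $X$ be a linear combination of $r_h$ and the matrices $P_h(s'|\cdot,\cdot)$. Apply $\Gamma_h$ to its rows. The columns remain in the target's state subspace, so we can then apply $\Gamma_h'$ to them. The result lies in $\mathcal F'_h\otimes\mathcal F_h$. It differs from $X$ by at most
$$\big((1+\xi)^2-1\big)\|X\|_\infty\le3\xi\|X\|_\infty.$$
Thus the errors from the two sides add, and the two factors of $\alpha$ are never multiplied.

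Dividing by $1+3\xi$ gives a linear map $\hat\Gamma$ with $\|\hat\Gamma X\|_\infty\le\|X\|_\infty$ and $\|\hat\Gamma X-X\|_\infty\le6\xi\|X\|_\infty$.

Take a design for $(\mathcal F_h'\otimes\mathcal F_h,1)$. Use the features $z_{(s,a)}/\sqrt k$, padded with zeros to dimension $k=2D^2$. They have norm at most 1. If $\|X\|_\infty\le1$, the coefficient vector of $\hat\Gamma X$ has norm $(k\,\mathbb E_\rho(\hat\Gamma X)^2)^{1/2}\le\sqrt k$.

Taking $X=r_h$ and $X=P_hf$ with $|f|\le1$ verifies the hypotheses of [5] with $\zeta=6\xi$. The resulting regret is $\tilde O(\sqrt{D^6H^3T})$. ∎
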